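\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Exact Graphs of Linear Size for Transformer Based Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textit{Graph metanetworks} read the weights of a neural network as a graph, which should forget the symmetries of the weights and nothing else. Wolanowsky et al.\ recently gave such a graph for transformer language models. Their theorem assumes attention heads of full rank, omits rotations of the residual stream and scaling symmetries, uses many more edges than there are parameters, and leaves open whether message passing tells the graphs apart. We remove these four restrictions together. For all weights, two models have isomorphic graphs exactly when they are related by the enlarged symmetries. The graph has at most one weight edge per parameter, and one layer of message passing separates all inequivalent models. In exact real arithmetic, the construction takes polynomial time for almost all weights and quasipolynomial time for all weights. It rests on a new algorithm that puts an unordered family of matrices in canonical form under simultaneous orthogonal conjugation. We also prove that no construction with low-degree polynomial features is both exact and of linear size.
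\end{abstract}

\section{Introduction}
A \textit{metanetwork} takes the weights of another network as input. Many weight configurations describe the same model, so a metanetwork should give them the same answer while remaining able to distinguish different models. Graph metanetworks \cite{lim,kofinas} convert the weights to a graph and apply a graph neural network (GNN). We call the conversion \emph{exact} for a given set of symmetries if two graphs are isomorphic precisely when the weights are related by one of them.

Wolanowsky, Bar-Shalom, Frasca and Maron \cite{gmt} studied this question for decoder-only language models. Their group $\G$ permutes tokens, residual coordinates, heads and neurons, and changes basis inside each head. Their main result \cite[Theorem 2]{gmt} is that the graph GMT-GL is exact for $\G$ when the heads have full rank. A smaller graph, GMT-P, is exact for the permutation subgroup only.

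Four gaps remain. First, GMT-GL is not exact without the rank assumption. Second, $\G$ omits known symmetries: the normalization and activation scalings left open in \cite{gmt}, and the rotations of the residual stream \cite{slice,nierop}. Third, a standard attention layer of width $d$ with $H$ heads has $4d^2$ parameters but receives $2Hd^2$ weight edges. Fourth, a GNN may fail to distinguish non-isomorphic graphs. Rotations are the main difficulty. Once they are allowed, residual coordinates cannot serve as nodes, and for arbitrary weights the model need not supply vectors that could replace them.

\textbf{Our approach.} We describe each token, head and neuron by a few matrices. The symmetries then permute these descriptions and conjugate all the matrices by one orthogonal matrix. We order the descriptions canonically by examining products of increasing length. Although there are exponentially many products, each step reduces to finding a canonical form of one vector in a small linear representation of a permutation group. We show that every such representation is spanned by an invariant family of quasipolynomially many lines. This turns the vector into a string, to which Babai's algorithms \cite{babai16,babai19} apply.

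\textbf{Contributions.} We (i) give a graph of linear size that is exact for all weights and for the enlarged symmetries, and is separated by message passing (Theorem~\ref{thm:main}); (ii) give larger graphs that always take polynomial time, one of which removes the rank assumption from GMT-GL without adding an edge (Theorem~\ref{thm:poly}); and (iii) prove lower bounds that explain why (i) needs a construction of a different kind from GMT-GL (Theorem~\ref{thm:lower}).

\section{Related work}
The closest work is \cite{gmt}, whose architecture and underlying graphs we reuse. Other graphs for attention treat permutations only \cite{lim,kofinas,knyazev,hier}. Tran et al.\ \cite{tran} build layers that respect the changes of basis inside heads. Dayan et al.\ \cite{dayan} prove that graph metanetworks are universal for permutation symmetries and weights in general position. Konda \cite{konda} shows that a group containing the residual rotations is the full symmetry group of generic LLaMA-style decoders. The distance of Ritch \cite{ritch} is invariant to rotations but is not exact, since it also ignores the order of sublayers. We know of no earlier graph that is exact for a group containing the rotations. Appendix~\ref{app:related} credits the tools used in our proofs.

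\section{Method}
We first define the enlarged symmetries (Section~\ref{sec:sym}) and then build graphs for them (Section~\ref{sec:graph}).

\subsection{Weight Space and the Enlarged Symmetry Group}\label{sec:sym}

\textbf{The model.} We use the weight space $\W$ of \cite{gmt}, with $V$ tokens, width $d\ge2$, and $L$ blocks of $H$ heads and $d_{\rm ff}$ neurons each. Let $p=\dim\W$ be the number of parameters. The state $\m X$ starts as the rows of the embedding $\m E\in\R^{V\times d}$ selected by the input tokens. Each block performs the updates
\begin{align*}
\m X&\leftarrow\m X+\sum_{h=1}^H\mathrm{softmax}\Bigl(\tilde{\m X}\m W^{q,h}(\tilde{\m X}\m W^{k,h})^\top/\sqrt{d_k}\Bigr)\tilde{\m X}\m W^{v,h}\m W^{O,h},\\
\m X&\leftarrow\m X+\phi(\tilde{\m X}\m W^1)\m W^2,
\end{align*}
and the output is $f_w=\mathrm{softmax}(\tilde{\m X}\m F)$. In each sublayer and at the output, $\tilde{\m X}$ is obtained by applying
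\[
\mathrm{Norm}(x)=\frac{x-\mathrm{mean}(x)\m 1^\top}{\sqrt{\mathrm{var}(x)+\varepsilon}}\odot\gamma+\beta
\]
to each row, with separate parameters $\gamma,\beta$ each time and a fixed $\varepsilon>0$. A causal mask would change nothing below.

We call $\m W^q,\m W^k,\m W^v,\m W^1,\m F$ \emph{readers} and $\m E,\m W^O,\m W^2$ \emph{writers}. A head has two \emph{pairs} $(\m A,\m B)$ of $d\times r$ matrices: $(\m W^q,\m W^k)$ with $r=d_k$, and $(\m W^v,(\m W^O)^\top)$ with $r=d_v$. The group $\G$ of \cite{gmt} permutes the tokens, the $d$ residual coordinates, and the heads and neurons of each block. It also acts on each pair by
\begin{equation}\label{eq:gl}
(\m A,\m B)\mapsto(\m A\m G,\m B\m G^{-\top}),\qquad\m G\in\GL(r).
\end{equation}

\textbf{Folded weights.} Fix $\m C\in\R^{d\times(d-1)}$ whose columns are an orthonormal basis of $\m 1^\perp$. The \emph{folded weights} $\hat w$ are obtained in three steps.

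(1) Replace each writer $\m W$ by $[\,\m W\m C,\ 0\,]$, where the last column is zero.

(2) Replace each reader $\m W$ by $\m C^\top\diag(\gamma)\m W$ with the row $\beta\m W$ appended, where $\gamma,\beta$ belong to the normalization that it reads. Then discard all $\gamma,\beta$.

(3) Set the last row of each key matrix to zero, and subtract from each row of the unembedding its mean.

Every matrix keeps its shape. Let $\hat\W$ be the space of tuples of these shapes that have the zero columns, zero rows and zero row sums just described.

\textbf{Enlarged symmetry group.} Let $\Lambda$ be one of $\{1\}$, $\R_{>0}$, $\{\pm1\}$, such that $\phi(\lambda t)=\lambda\phi(t)$ for $\lambda\in\Lambda$. The last two choices suit ReLU and $\tanh$. The group
\[
\hat\G=S_V\times\mathrm O(d-1)\times\prod_{\ell=1}^L\Bigl[\bigl((\GL(d_k)\times\GL(d_v))\wr S_H\bigr)\times\bigl(\Lambda\wr S_{d_{\rm ff}}\bigr)\Bigr]
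\]
acts on $\hat\W$ as follows. For $\m Q\in\mathrm O(d-1)$ and $\m R=\diag(\m Q,1)$, a reader becomes $\m R^\top\m W$ and a writer becomes $\m W\m R$. An element $\lambda\in\Lambda$ multiplies a neuron's column of $\m W^1$ by $\lambda$ and its row of $\m W^2$ by $\lambda^{-1}$. The other factors act as in $\G$. We write
\[
w\sim w'\quad\text{if}\quad\hat w'\in\hat\G\cdot\hat w.
\]
These symmetries are individually known. We record them in one statement, proved in Appendix~\ref{app:sym}.

\begin{theorem}[Equivalent weights compute the same function]\label{thm:sym}
If $w\sim w'$, then $f_w=f_{w'}$ up to a relabeling of the vocabulary. Each class of $\sim$ is closed under $\G$. It is also closed under the rescaling $(\gamma,\beta,\m W)\mapsto(\gamma\m D,\beta\m D,\m D^{-1}\m W)$ of a normalization and its readers by an invertible diagonal matrix $\m D$.
\end{theorem}

\subsection{Graph Construction}\label{sec:graph}

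\textbf{Atoms and descriptors.} The \emph{atoms} of a model are its tokens, heads and neurons, together with one constant atom. Table~\ref{tab:desc} assigns to each atom a list of $d\times d$ matrices, its \emph{descriptors}. We write $\m T(\hat w)$ for the whole family. The group $\mathcal S=S_V\times(S_H\times S_{d_{\rm ff}})^L$ permutes the atoms.

\begin{table}[ht]
\caption{Descriptors of folded weights. Here $\m e$ is the last standard basis vector, $\Pi_{\m A}$ is the orthogonal projector onto the column space of $\m A$, and $\bar a=a/\|a\|$, with $\bar0=0$. Vectors are written as columns.}\label{tab:desc}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\bf Atom&\bf Weights&\bf Descriptors\\
\midrule
Constant&none&$\m e\m e^\top$\\
Token&row $a$ of $\m E$, column $b$ of $\m F$&$a\m e^\top,\ b\m e^\top$\\
Head&two pairs $(\m A,\m B)$&$\m A\m B^\top,\ \Pi_{\m A},\ \Pi_{\m B}$ for each pair\\
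Neuron, $\Lambda=\{1\}$&column $a$ of $\m W^1$, row $b$ of $\m W^2$&$ab^\top,\ a\m e^\top,\ b\m e^\top$\\
Neuron, $\Lambda=\R_{>0}$&the same&$ab^\top,\ \bar a\m e^\top,\ \bar b\m e^\top$\\
Neuron, $\Lambda=\{\pm1\}$&the same&$ab^\top,\ aa^\top,\ bb^\top$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Canonical Graph Construction (GMT-C).} From $\m T(\hat w)$ we compute a canonical order of the atoms, then a canonical orthonormal basis of the residual stream, and then canonical factors for each atom. The result is a point $w^*\in\hat\G\cdot\hat w$. We place $w^*$ on the GMT-P graph of \cite{gmt}, without its normalization nodes. That graph has one weight edge per matrix entry, joining its row node to its column node. It also has $V+L(H+2)d$ parameter-free edges, which join copies of the same token or residual coordinate. Finally, we label each node by its node layer, its head if it has one, and its index. The resulting graph is $\Gamma_{\rm C}(w)$.

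Since weights are real numbers, time is measured in exact real arithmetic. One step is a field operation, a comparison, or finding the roots of a univariate polynomial given by its list of coefficients. There is no access to the digits of a real number.

\begin{theorem}[Exact graphs of linear size]\label{thm:main}
For every architecture and all $w,w'\in\W$, the following hold.
\begin{enumerate}
\item[(i)] $\Gamma_{\rm C}(w)\cong\Gamma_{\rm C}(w')\iff w\sim w'$, where $\cong$ is isomorphism of attributed graphs.
\item[(ii)] $\Gamma_{\rm C}(w)$ has at most $p$ weight edges, each carrying one real number, and at most $p$ other edges.
\item[(iii)] A fixed GNN with one message-passing layer has equal outputs on $\Gamma_{\rm C}(w)$ and $\Gamma_{\rm C}(w')$ if and only if $w\sim w'$.
\item[(iv)] $\Gamma_{\rm C}(w)$ is computed deterministically in time $\exp((\log p)^{O(1)})$. For $w$ outside a proper algebraic subset of $\W$, the time is $p^{O(1)}$.
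\end{enumerate}
A second construction has the same four properties with $w'\in\G\cdot w$ in place of $w\sim w'$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Any choice of class representatives would give (i)--(iii), so the content of the theorem is that they hold together with (iv). Trying all orders of the atoms would take $V!\,(H!\,d_{\rm ff}!)^L$ trials. Graph canonization does not apply directly, because the descriptors are defined only up to an unknown rotation.

\textbf{Polynomial-Time Graph Constructions.} If we ask only for exactness, two simpler graphs are available. Neither one orders the atoms.

The graph $\Gamma^+_{\rm GL}(w)$ is GMT-GL with two more numbers on each attention weight edge. The edge that carries $(\m A\m B^\top)_{ij}$ now also carries $(\Pi_{\m A})_{ij}$ and $(\Pi_{\m B})_{ij}$, all computed from the unfolded weights.

The graph $\Gamma_{\rm A}(w)$ replaces residual coordinates by \emph{anchors} $x_i$. These are $\m e$, the folded embedding vector of each token, and the vector $\bar b$ of each neuron. If $\Lambda=\{\pm1\}$ we also include $-\bar b$. There are three types of nodes: one for each anchor $i$, one for each atom $a$, labeled by its kind and block, and one for each $(a,i)$. Parameter-free edges join $(a,i)$ to $a$ and to $i$. The edge from $i$ to $i'$ carries $x_i^\top x_{i'}$, including when $i=i'$. The edge from $i$ to $(a,i')$ carries the numbers $x_i^\top\m T_{a,j}x_{i'}$, where $\m T_{a,j}$ runs over the descriptors of $a$.

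\begin{theorem}[Exactness in polynomial time]\label{thm:poly}
Both graphs are computed in time $p^{O(1)}$. For all $w,w'\in\W$:
\begin{enumerate}
\item[(a)] $\Gamma^+_{\rm GL}(w)\cong\Gamma^+_{\rm GL}(w')\iff w'\in\G\cdot w$.
\item[(b)] If $w\sim w'$, then $\Gamma_{\rm A}(w)\cong\Gamma_{\rm A}(w')$. The converse holds if the anchors of $w$ span $\R^d$.
\end{enumerate}
\end{theorem}

Where the full symmetry group is known, the same construction characterizes functions. Consider the LLaMA-style decoders of \cite[Section 3]{konda}, with untied unembedding and $\varepsilon>0$, read through their logits on soft tokens. By \cite[Theorem 4.1]{konda}, a decoder that meets the genericity conditions there, which include an embedding of rank $d$, is determined among decoders of its shape by its function. The determination is up to one orthogonal change of the residual basis, permutations within blocks, and refactorizations inside heads and neurons.

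\begin{corollary}\label{cor:llama}
There is a polynomial-time graph construction for these decoders with the following property. If \cite[Theorem 4.1]{konda} applies to a decoder, then another decoder of the same shape has an isomorphic graph if and only if it computes the same function up to a relabeling of the vocabulary.
\end{corollary}

Both statements are proved in Appendix~\ref{app:poly}.

\section{Lower bounds}
GMT-GL has quadratic features, whereas GMT-C is discontinuous and can be slow on special weights. The next theorem, proved in Appendix~\ref{app:lower}, limits what other constructions can do.

A \emph{polynomial construction of degree $k$} consists of a fixed graph, on which $S_d\times\mathcal S$ acts by automorphisms, and a feature vector $\psi_z(w)$ for each node or edge $z$. Its entries are polynomials of degree at most $k$ that are unchanged by \eqref{eq:gl} and satisfy $\psi_{gz}(g\cdot w)=\psi_z(w)$. GMT-GL is such a construction with $k=2$.

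\begin{theorem}[Obstructions]\label{thm:lower}
Parts (a) and (b) hold both for $\sim$ and for the orbits of $\G$.
\begin{enumerate}
\item[(a)] No construction with a fixed underlying graph and continuous features is exact on all of $\W$.
\item[(b)] Suppose that a Turing machine computes an exact construction in polynomial time on integer weights, and that color refinement distinguishes its non-isomorphic outputs. Then graph isomorphism is in $\mathsf P$.
\item[(c)] Let $d_{\rm ff}\ge d\ge160$, $H\ge5$ and $d_k=d_v=d/H\ge4$. Suppose that a polynomial construction of degree at most $d/10$ is exact for $\G$ on weights whose heads have full rank. Then it has at least $H\binom d2$ nodes and edges in total.
\end{enumerate}
\end{theorem}

Color refinement bounds the separating power of message passing \cite{xu}, so (b) is a barrier to polynomial worst-case time in Theorem~\ref{thm:main}. For one block with $V,d_{\rm ff}=O(d)$, the bound in (c) is $\Omega(Hp)$. In that setting GMT-GL has optimal size within its class up to a constant factor, and GMT-C is smaller by a factor of order $H$.

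\section{Conclusions}
A transformer language model can be encoded exactly by a graph of linear size that message passing reads completely. This holds for all weights and for symmetries that include residual rotations and scalings. The encoding takes quasipolynomial time, as does the best known algorithm for graph isomorphism, which it contains as a special case.

\textbf{Limitations and future work.} We do not claim that $\sim$ is all of functional equivalence for the architecture of \cite{gmt}. Our time bounds count real operations and do not address bit complexity or numerical stability. The GNN in Theorem~\ref{thm:main} has width up to $p$, and we report no experiments. We leave open whether part (i) alone can be achieved in polynomial time for all weights.

\begin{thebibliography}{99}\small
\bibitem{anderson} M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. \emph{Theory Comput. Syst.}, 2017.
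\bibitem{slice} S. Ashkboos et al. SliceGPT: Compress large language models by deleting rows and columns. \emph{ICLR}, 2024.
\bibitem{babai16} L. Babai. Graph isomorphism in quasipolynomial time. \emph{STOC}, 2016.
\bibitem{babai19} L. Babai. Canonical form for graphs in quasipolynomial time: preliminary report. \emph{STOC}, 2019.
\bibitem{babailuks} L. Babai and E. M. Luks. Canonical labeling of graphs. \emph{STOC}, 1983.
\bibitem{cfi} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 1992.
\bibitem{dayan} A. Dayan, Y. Eitan and H. Maron. On the expressive power of permutation-equivariant weight-space networks. arXiv:2602.01083, 2026.
\bibitem{dixon} J. D. Dixon and B. Mortimer. \emph{Permutation Groups}. Springer, 1996.
\bibitem{dym} N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.
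\bibitem{elhage} N. Elhage et al. A mathematical framework for transformer circuits. \emph{Transformer Circuits Thread}, 2021.
\bibitem{godfrey} C. Godfrey, D. Brown, T. Emerson and H. Kvinge. On the symmetries of deep learning models and their internal representations. \emph{NeurIPS}, 2022.
\bibitem{kaba} S.-O. Kaba et al. Equivariance with learned canonicalization functions. \emph{ICML}, 2023.
\bibitem{hier} I. Kalogeropoulos, G. Bouritsas and Y. Panagakis. Hierarchical graph metanetworks. arXiv:2611.34726, 2026.
\bibitem{kantor} W. M. Kantor. Sylow's theorem in polynomial time. \emph{J. Comput. Syst. Sci.}, 1985.
\bibitem{kantorluks} W. M. Kantor and E. M. Luks. Computing in quotient groups. \emph{STOC}, 1990.
\bibitem{knyazev} B. Knyazev et al. Accelerating training with neuron interaction and nowcasting networks. \emph{ICLR}, 2025.
\bibitem{kofinas} M. Kofinas et al. Graph neural networks for learning equivariant representations of neural networks. \emph{ICLR}, 2024.
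\bibitem{konda} P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.
\bibitem{lim} D. Lim, H. Maron, M. T. Law, J. Lorraine and J. Lucas. Graph metanetworks for processing diverse neural architectures. \emph{ICLR}, 2024.
\bibitem{littlewood} D. E. Littlewood. On unitary equivalence. \emph{J. London Math. Soc.}, 1953.
\bibitem{luks} E. M. Luks. Computing in solvable matrix groups. \emph{FOCS}, 1992.
\bibitem{miyazaki} E. M. Luks and T. Miyazaki. Polynomial-time normalizers. \emph{Discrete Math. Theor. Comput. Sci.}, 2011.
\bibitem{maroti} A. Mar\'oti. On the orders of primitive groups. \emph{J. Algebra}, 2002.
\bibitem{moschella} L. Moschella et al. Relative representations enable zero-shot latent space communication. \emph{ICLR}, 2023.
\bibitem{nierop} L. van Nierop. Transformer models are gauge invariant: A mathematical connection between AI and particle physics. arXiv:2412.14543, 2024.
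\bibitem{procesi} C. Procesi. The invariant theory of $n\times n$ matrices. \emph{Adv. Math.}, 1976.
\bibitem{ritch} M. Ritch. Spanner: a weights-only lineage distance for LLMs across architectures and tokenizers. arXiv:2611.41556, 2026.
\bibitem{tran} V.-H. Tran et al. Equivariant neural functional networks for transformers. \emph{ICLR}, 2025.
\bibitem{tzeng} W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. \emph{SIAM J. Comput.}, 1992.
\bibitem{gmt} Y. Wolanowsky, G. Bar-Shalom, F. Frasca and H. Maron. Graph metanetworks for transformer based language models. arXiv:2610.18471, 2026.
\bibitem{xu} K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
\end{thebibliography}

\appendix
\section{Extended related work}\label{app:related}

\textbf{Symmetries and canonicalization.} Folding normalization parameters and rotating the residual stream appear in \cite{elhage,slice,nierop}, and activation scalings in \cite{godfrey}. Invariance through canonical representatives is an established method \cite{kaba} that is often necessarily discontinuous \cite{dym}. Describing vectors by inner products with anchors follows \cite{moschella}. Lemma~\ref{lem:pair} is elementary linear algebra, and we claim no novelty for it.

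\textbf{Canonical forms.} Canonical forms under unitary conjugation go back to Littlewood \cite{littlewood}, and Lemma~\ref{lem:ordered} is a variant of that idea. Growing a basis of words is the usual method for weighted automata \cite{tzeng}. Canonizing in stages inside successive stabilizers follows Babai and Luks \cite{babailuks}. Luks \cite{luks} and Luks and Miyazaki \cite{miyazaki} use normal subgroups to split representations and compute vector stabilizers. They work over finite fields and restrict the composition factors. Lemmas~\ref{lem:lines} and~\ref{lem:vector} use this kind of Clifford theory over $\C$, for arbitrary permutation groups.

\textbf{Lower bounds.} Theorem~\ref{thm:lower}(c) combines the parity construction of Cai, F\"urer and Immerman \cite{cfi} with a support argument like those used for symmetric circuits \cite{anderson}.

\section{Proofs of the theorems}

\subsection{Proof of Theorem~\ref{thm:sym}}\label{app:sym}
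For a row $x$ of the state, put $y=[\,x\m C,\ 0\,]$ and $\nu(y)=y/\sqrt{\|y\|^2/d+\varepsilon}+\m e^\top$. We have $x-\mathrm{mean}(x)\m1^\top=x\m C\m C^\top$. After folding steps (1) and (2), every reader therefore satisfies $\mathrm{Norm}(x)\m W=\nu(y)\hat{\m W}$. For a writer, adding $z\m W$ to $x$ adds $z\hat{\m W}$ to $y$. Step (3) changes each row of attention scores or logits by a constant, which softmax ignores. So $f_w$ can be computed from $\hat w$, with state $y$ and normalization $\nu$.

For $\m R=\diag(\m Q,1)$ we have $\nu(y\m R)=\nu(y)\m R$. By induction over the sublayers, $\m R$ multiplies every state by $\m R$ and leaves the output of every reader unchanged. The matrices in \eqref{eq:gl} cancel in $\m A\m B^\top$, and the factors $\lambda$ cancel across $\phi$. Permutations of heads and neurons reorder sums, and $S_V$ relabels the vocabulary. This proves the first claim.

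Folding turns a residual permutation $\m P$ into $\m Q=\m C^\top\m P\m C\in\mathrm O(d-1)$, because $\m P\m C=\m C\m Q$. It commutes with the other factors of $\G$. A diagonal rescaling changes neither $\diag(\gamma)\m W$ nor $\beta\m W$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Proof overview.} Lemmas~\ref{lem:pair} and~\ref{lem:desc} translate $\sim$ into an equivalence of matrix families. Lemmas~\ref{lem:lines} and~\ref{lem:vector} canonize a vector in a representation of a permutation group. Proposition~\ref{prop:family} applies this repeatedly to order the atoms, after which Lemma~\ref{lem:ordered} chooses the basis.

\textbf{Results that we use.}
\begin{enumerate}
\item[(F1)] \emph{Strings} \cite{babai16,babai19}. Let $K$ be a permutation group on a finite ordered set $\Omega$, given by a list of generators, and let $\sigma:\Omega\to\{1,\dots,|\Omega|\}$. In deterministic time $\exp((\log|\Omega|)^{O(1)})$ one can find $g\in K$ such that $g\sigma$ depends only on the list and the orbit $K\sigma$. In the same time one can find generators of the stabilizer of $g\sigma$.
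\item[(F2)] \emph{Permutation groups} \cite{kantor,kantorluks}. For a subgroup of $S_m$, one can compute in deterministic polynomial time a chain of point stabilizers, a chief series, the simple factors of each nonabelian chief factor, and the natural action of each such simple factor that is alternating.
\item[(F3)] \emph{Orders} \cite[Theorem 1.1]{maroti}. A nonabelian simple primitive group of degree $n$ is an alternating group $A_q$ with $q\le n$, is one of four Mathieu groups, or has order less than $n^{1+\log_2n}$.
\item[(F4)] \emph{Traces} \cite{procesi}. Two ordered tuples of real $d\times d$ matrices are simultaneously orthogonally conjugate if and only if every word in the matrices and their transposes has the same trace for both.
\end{enumerate}

\subsubsection{From weights to matrix families}

\begin{lemma}\label{lem:pair}
Two pairs of $d\times r$ matrices are related by \eqref{eq:gl} if and only if they have the same triple $(\m A\m B^\top,\Pi_{\m A},\Pi_{\m B})$. Given the triple of a pair, one can compute a pair with that triple in polynomial time.
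\end{lemma}
\begin{proof}
The triple is clearly invariant. Suppose that $(\m A,\m B)$ and $(\m A',\m B')$ share it. Put $\m M=\m A\m B^\top$, $U=\im\m B^\top$ and $U'=\im\m B'^\top$. We need an invertible $\m G$ with $\m G\m B'^\top=\m B^\top$ and $\m A\m G=\m A'$.

Since $\m B^\top$ and $\m B'^\top$ have the same kernel, the first equation defines an isomorphism $\m G:U'\to U$. The second equation holds on $U'$ because the products agree. Hence $\m G$ maps $U'\cap\ker\m A'$ onto $U\cap\ker\m A$. Complements of these spaces in $\ker\m A'$ and $\ker\m A$ have equal dimension, and we extend $\m G$ by any isomorphism between them. Now $\m G$ is an isomorphism from $U'+\ker\m A'$ to $U+\ker\m A$. These are the preimages of $\im\m M$ under $\m A'$ and $\m A$. Finally, take a basis of a complement of $\im\m M$ in $\im\m A=\im\m A'$. For each basis vector, let $\m G$ send a preimage under $\m A'$ to a preimage under $\m A$. This defines the required $\m G$ on $\R^r$.

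For the second claim, apply Gram--Schmidt to the columns of $\m M$, $\Pi_{\m A}-\Pi_{\m M}$ and $\Pi_{\m B}-\Pi_{\m M^\top}$. Call the resulting orthonormal bases $\m U_0,\m A_1,\m B_1$. The pair $[\m U_0,\m A_1,0,0]$, $[\m M^\top\m U_0,0,\m B_1,0]$ has the given triple. It fits in $r$ columns by Sylvester's inequality $\rank\m A+\rank\m B-\rank\m M\le r$.
\end{proof}

A \emph{family} is an array $\m T=(\m T_{a,j})_{a\in[m],\,j\in[s]}$ of real $d\times d$ matrices. A permutation $g$ acts on it by $(g\m T)_{g(a),j}=\m T_{a,j}$. Given $\mathcal S\le S_m$, we call $\m T$ and $\m T'$ \emph{equivalent} if $\m T'=\m R^\top(g\m T)\m R$ for some $g\in\mathcal S$ and $\m R\in\mathrm O(d)$. We regard $\m T(\hat w)$ as a family by padding short lists with zeros.

\begin{lemma}\label{lem:desc}
Points $v,v'\in\hat\W$ lie in the same $\hat\G$-orbit if and only if $\m T(v)$ and $\m T(v')$ are equivalent. A point of $\hat\G\cdot v$ can be computed from $\m T(v)$ in polynomial time.
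\end{lemma}
\begin{proof}
The factors $\GL(r)$ and $\Lambda$ fix the descriptors, rotations conjugate them, and $\mathcal S$ permutes them. Conversely, let $\m T(v')=\m R^\top(g\m T(v))\m R$. The constant atom gives $\m R\m e=\pm\m e$. As $\m R$ and $-\m R$ define the same conjugation, we may assume that $\m R=\diag(\m Q,1)$. After applying $g$ and $\m Q$ to $v$, we may assume that $\m T(v)=\m T(v')$.

The token vectors now agree, and Lemma~\ref{lem:pair} handles the heads. Consider a neuron. If $\Lambda=\{1\}$, its vectors agree. If $\Lambda=\R_{>0}$, then $a'=\lambda a$ and $b'=\lambda'b$ with $\lambda,\lambda'>0$. When $a,b\ne0$, the descriptor $ab^\top$ forces $\lambda\lambda'=1$. Otherwise one of the two factors is free and can be chosen so. If $\Lambda=\{\pm1\}$, the descriptors give $zz^\top$ for the stacked vector $z=(a;b)$, which determines $z$ up to sign.

To compute a point of the orbit, it thus suffices to produce weights with the given descriptors. Use Lemma~\ref{lem:pair} for heads, and read off the vectors that appear multiplied by $\m e^\top$. For $\Lambda=\R_{>0}$, take $(\bar a,\|ab^\top\|\bar b)$ if $ab^\top\ne0$ and $(\bar a,\bar b)$ otherwise. For $\Lambda=\{\pm1\}$, make the first nonzero entry of $z$, if any, positive.
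\end{proof}

\subsubsection{Canonical forms of vectors}
In the next two lemmas, $m\ge2$, the group $K\le S_m$ is given by generators, and $\rho:K\to\mathrm U(D)$ is a representation that can be evaluated in time polynomial in $mD$.

\begin{lemma}\label{lem:lines}
There is a $K$-invariant set of $\exp(O(\log^3(mD)))$ complex lines that spans $\C^D$. It can be computed deterministically in time $\exp(O(\log^3(mD)))$.
\end{lemma}
\begin{proof}
Let $J\le K$, and let $U$ be a $J$-invariant subspace on which $J$ does not act by scalars. We claim that one can find a nonzero subspace $U'\subset U$ with $\dim U'\le\frac12\dim U$ whose $J$-orbit has size at most $B=D^3m^{O(\log m)}$. While proving the claim, we restrict all operators to $U$.

In an ascending chief series of $J$, let $N$ be the first term that does not act by scalars, and let $N_0$ be the previous term. The elements of $N$ that act by scalars form a normal subgroup of $J$ that contains $N_0$ and differs from $N$. So this subgroup is $N_0$.

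\emph{Case 1: $\rho(N)$ is commutative.} It has between $2$ and $D$ joint eigenspaces, and $J$ permutes them because $N$ is normal. Let $U'$ be a smallest one.

In the other two cases we find $t\in N\setminus N_0$ such that $tN_0$ has at most $B/D$ conjugates in $J/N_0$. This suffices. The operator $\rho(t)$ is unitary and not scalar, so a smallest eigenspace $U'$ has at most half the dimension. Each image of $U'$ under $J$ is an eigenspace of a conjugate of $t$, and elements of one coset of $N_0$ have the same eigenspaces.

\emph{Case 2: $N/N_0$ is abelian and $\rho(N)$ is not commutative.} The elements of $N$ whose images are central in $\rho(N)$ form a normal subgroup of $J$, which as above must be $N_0$. Commutators of $N$ lie in $N_0$ and act by scalars. So for each $t\in N\setminus N_0$ there are $t'\in N$ and $\zeta\ne1$ with $\rho(t')\rho(t)\rho(t')^{-1}=\zeta\rho(t)$. Hence $\tr\rho(t)=0$. Representatives of different cosets of $N_0$ are therefore orthogonal in the trace inner product, which gives $|N/N_0|\le D^2$. Any $t\in N\setminus N_0$ will do.

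\emph{Case 3: $N/N_0$ is nonabelian.} It is a product of at most $\log_2m!\le m^2$ copies of a simple group $S$, and conjugation by $J$ permutes the copies. Let $Y$ be a smallest subgroup of $J$ that has $S$ as a quotient. The stabilizer in $Y$ of a moved point maps to a proper subgroup of $S$ of index at most $m$. So $S$ has a faithful primitive action of degree at most $m$, and (F3) applies. If $S=A_q$ with $7\le q\le m$, let $tN_0$ be a $3$-cycle in one copy. Since $\mathrm{Aut}(A_q)=S_q$, all its conjugates are $3$-cycles in single copies, and there are at most $m^5$ of these. Otherwise $|S|=m^{O(\log m)}$, and any nontrivial element of one copy has at most $m^2|S|$ conjugates. This proves the claim.

By (F2), $U'$ is found in polynomial time. We list its orbit by applying the generators and comparing orthogonal projectors. Schreier's lemma gives generators of its stabilizer, which we reduce to at most $m^2$ using a stabilizer chain.

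Start with $(J,U)=(K,\C^D)$, and repeatedly replace $U$ by $U'$ and $J$ by the stabilizer of $U'$ in $J$. After at most $\log_2D$ rounds, $J$ acts on $U$ by scalars. Any line in $U$ then has a $K$-orbit of size at most $[K:J]\le B^{\log_2D}$. List this orbit, and restart with $J=K$ and the orthogonal complement of all lines found so far, which is $K$-invariant. At most $D$ orbits are needed, so there are at most $DB^{\log_2D}$ lines.
\end{proof}

\begin{lemma}\label{lem:vector}
Given $x\in\C^D$, one can compute in time $\exp((\log mD)^{O(1)})$ an element $g\in K$ such that $\rho(g)x$ depends only on $K$, $\rho$ and the orbit $\rho(K)x$. Generators of the stabilizer of $\rho(g)x$ are found in the same time.
\end{lemma}
\begin{proof}
First replace the generators by a list that depends only on $K$. For each $i\le j$, take the lexicographically least element that fixes $1,\dots,i-1$ and sends $i$ to $j$, if there is one. These elements generate $K$ and are found from a stabilizer chain. Everything computed from this list and $\rho$ depends only on $K$ and $\rho$.

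Apply Lemma~\ref{lem:lines}, and choose a unit vector $v_i$ on one line of each orbit. Let $\kappa=\mathrm{lcm}(1,\dots,m)$, write $\mu_n$ for the $n$-th roots of unity, and put
\[
\mathcal Y=\{\zeta\rho(g)v_i:\ \zeta\in\mu_\kappa,\ g\in K,\ \text{all }i\}.
\]
Every $g\in K$ satisfies $g^\kappa=1$, so the eigenvalues of $\rho(g)$ lie in $\mu_\kappa$. Hence $\mathcal Y$ meets each of our lines in exactly one $\mu_\kappa$-orbit.

The set $\mathcal Y$ is too large to list, so we record phases one prime at a time. Let $q$ range over the maximal prime powers dividing $\kappa$, each of which is at most $m$. Define
\[
\Omega=\{(q,\mu_{\kappa/q}\,y):\ y\in\mathcal Y,\ \text{all }q\}.
\]
Each line contributes $\sum q\le m^2$ points, and $K$ acts on $\Omega$. Two vectors $y,\zeta y\in\mathcal Y$ give the same point for $q$ exactly when $\zeta^{\kappa/q}=1$, which repeated squaring decides. We obtain $e^{2\pi i/\kappa}$ by successively extracting roots of prime degree. So $\Omega$ and the action on it can be listed within the time bound.

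We now encode $x$ as a string $\sigma_x$ on $\Omega$. On each line that is not orthogonal to $x$, there is a unique $y\in\mathcal Y$ with $\arg\langle y,x\rangle\in[0,2\pi/\kappa)$. Binary search finds it in $O(\log\kappa)$ comparisons of arguments. Write the value $\langle y,x\rangle$ at the points $(q,\mu_{\kappa/q}\,y)$ for all $q$, and write $0$ at all remaining points.

By construction, $\sigma_{\rho(g)x}=g\sigma_x$. The groups $\mu_{\kappa/q}$ have trivial intersection, so $\sigma_x$ determines each selected $y$ together with $\langle y,x\rangle$. As the lines span, it determines $x$. The set of values of $\sigma_x$ depends only on the orbit of $x$, so we may replace the values by their lexicographic ranks in this set. Adjoin the points of $[m]$, with a constant value, to make the action faithful. Then (F1) gives $g$ and the stabilizer. Since $\log|\Omega|=O(\log^3(mD))$, the time is as stated.
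\end{proof}

\subsubsection{Canonical forms of matrix families}

\textbf{Conventions.} We append to each atom's list the transposes of its matrices and the identity. This does not affect equivalence. Let $\Sigma=[m]\times[s]$ be the resulting set of letters. For a word $u\in\Sigma^k$, let $\m T_u$ be the corresponding product. The spaces $\mathcal A_k=\mathrm{span}\{\m T_u:u\in\Sigma^k\}$ are nested and grow strictly until they stabilize. So $\mathcal A_{d^2-1}=\mathcal A_{d^2}$ is the algebra $\mathcal A$ generated by $\m T$.

Call $u\in\Sigma^k$ \emph{basic} if $\m T_u$ is not a combination of lexicographically earlier products of length $k$. The basic words give a basis of $\mathcal A_k$. If $u$ is not basic, then neither is $\alpha u$ for any letter $\alpha$. The basic words are therefore found in polynomial time, one length after another.

\begin{lemma}\label{lem:ordered}
One can compute in polynomial time an orthogonal conjugate of $\m T$ that depends only on the orthogonal conjugacy class of the ordered family $\m T$.
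\end{lemma}
\begin{proof}
Let $\m B_1,\m B_2,\dots$ be the products of the basic words of length $d^2$. Start with $U=\R^d$. For each $j$ in turn, replace $U$ by the top eigenspace of the quadratic form $v^\top\m B_jv$ restricted to $U$. At the end, $v^\top\m Bv$ is constant on the unit sphere of $U$ for every $\m B\in\mathcal A$. Choose any unit vector $v\in U$. The numbers $v^\top\m T_uv$ depend only on $u$ and the conjugacy class.

Apply Gram--Schmidt to $\m B_1v,\m B_2v,\dots$. This gives an orthonormal basis of the invariant subspace $\mathcal Av$. The matrices of $\m T$ in this basis are determined by the numbers above, and they form the first diagonal block of the output. The orthogonal complement is invariant because $\mathcal A$ is closed under transposition. Traces of words on it are determined by subtraction. By (F4), the conjugacy class of the restricted family depends only on that of $\m T$, and we continue on the complement.
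\end{proof}

\begin{proposition}\label{prop:family}
Given $\mathcal S\le S_m$ with $m\ge2$ and a family $\m T$, one can compute in time $\exp((\log msd)^{O(1)})$ an equivalent family that depends only on the equivalence class of $\m T$.
\end{proposition}
\begin{proof}
Define a positive semidefinite form on $\R^{\Sigma^k}$ by $\Theta_k(\m T)(u,u')=\tr(\m T_u^\top\m T_{u'})$. Its kernel consists of the linear relations among the products $\m T_u$. It is unchanged by orthogonal conjugation, and $\Theta_k(g\m T)=g\Theta_k(\m T)$, where $g$ acts on words letter by letter. Prefixing an identity letter shows that $\Theta_{k+1}$ determines $\Theta_k$. These forms are never stored in full.

For $k=0,\dots,d^2$ we compute a reordering $\m T^k\in\mathcal S\cdot\m T$ and generators of a group $K_k$ with two properties:
\begin{enumerate}
\item[(1)] $\Theta_k(\m T^k)$ depends only on the equivalence class of $\m T$;
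\item[(2)] $K_k$ is the stabilizer of $\Theta_k(\m T^k)$ in $\mathcal S$.
\end{enumerate}
Start with $\m T^0=\m T$ and $K_0=\mathcal S$.

\emph{The step.} Let $\mathcal H$ be the quotient of $\R^{\Sigma^k}$ by the kernel of $\Theta_k(\m T^k)$. It is a Euclidean space of dimension at most $d^2$ on which $K_k$ acts orthogonally. Orthonormalizing the basic words gives it a basis that depends only on $\Theta_k(\m T^k)$. The matrix of $g\in K_k$ in this basis is computed in polynomial time from the products $\m T^k_{gu}$ with $u$ basic.

A relation among products remains a relation after multiplication by a letter. Hence $\Theta_{k+1}(\m T^k)$ descends to a bilinear form $x$ on $\R^\Sigma\otimes\mathcal H$. The space of such forms has dimension at most $(msd^2)^2$ and carries an orthogonal representation $\rho$ of $K_k$. For $g\in K_k$, the form $\Theta_{k+1}(g\m T^k)$ descends to $\rho(g)x$. Apply Lemma~\ref{lem:vector} to $x$ to obtain $g$. Set $\m T^{k+1}=g\m T^k$, and let $K_{k+1}$ be the stabilizer of $\rho(g)x$ in $K_k$.

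To check (1), run the algorithm on an equivalent family $\m U$. By induction, both runs have the same form at level $k$, and so the same $K_k$, $\mathcal H$ and $\rho$. The family $\m U^k$ is orthogonally conjugate to $h\m T^k$ for some $h\in\mathcal S$. Equality of the forms at level $k$ forces $h\in K_k$. So the second run applies Lemma~\ref{lem:vector} to $\rho(h)x$ and obtains the same canonical vector. This vector determines the form at level $k+1$. For (2), an element of $\mathcal S$ that fixes $\Theta_{k+1}(\m T^{k+1})$ also fixes $\Theta_k(\m T^{k+1})=\Theta_k(\m T^k)$, so it lies in $K_k$.

\emph{Conclusion.} Let $k=d^2$. Every product of length $k$ is a combination of products of length $k-1$. After padding with an identity letter, this relation lies in the kernel of $\Theta_k$, so it is the same in both runs. Using these relations repeatedly, every word reduces to the same combination of short words in both runs. The trace of a short word is its inner product with a word of identity letters, which is a value of $\Theta_k$. By (F4), $\m T^k$ and $\m U^k$ are orthogonally conjugate as ordered families. Lemma~\ref{lem:ordered} now gives the same output for both. We used Lemma~\ref{lem:vector} $d^2$ times.
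\end{proof}

\subsubsection{GMT-C}
Apply Proposition~\ref{prop:family} to $\m T(\hat w)$. In the output, the descriptor of the constant atom is an orthogonal projector of rank one. Conjugate it back to $\m e\m e^\top$ by an orthogonal matrix computed from it by a fixed rule. As in the proof of Lemma~\ref{lem:desc}, the resulting family is $\m T(v)$ for some $v\in\hat\G\cdot\hat w$. It depends only on the class of $w$. Let $w^*\in\hat\G\cdot\hat w$ be the point that Lemma~\ref{lem:desc} computes from it.

We take a shortcut when possible. Suppose that the first descriptors have distinct Frobenius norms among the tokens, among the heads of each block, and among the neurons of each block. Then we sort the atoms by these norms and use Lemma~\ref{lem:ordered} in place of Proposition~\ref{prop:family}. Both this condition and the conjugacy class of the sorted family depend only on the class of $w$.

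\emph{(i), first direction.} If $w\sim w'$, then $w^*=w'^*$ and the graphs are equal.

\emph{(i), second direction.} Node labels are distinct, so isomorphic graphs have $w^*=w'^*$. This point lies in both orbits, so $w\sim w'$.

\emph{(ii)} Folded weights have at most $p$ entries, and $V+L(H+2)d\le p$.

\emph{(iii)} Let each weight edge send its weight times the indicator vector of that edge, which the labels of its endpoints identify. Let the other edges send zero. Sum aggregation followed by a sum readout returns $w^*$.

\emph{(iv)} Here $m,d\le p$ and $s=O(1)$, which gives the general bound. The shortcut takes polynomial time. Each squared norm that it compares is a polynomial in $w$. No two of these polynomials coincide, because one atom can have zero weights while the other has a nonzero first descriptor. So the shortcut applies outside a proper algebraic subset.

\emph{The group $\G$.} Do not fold, and replace each pair by its triple. The group $S_d\times\mathcal S$ permutes the entries of the resulting array. By Lemma~\ref{lem:pair}, its orbits on such arrays correspond to the orbits of $\G$. Canonize the array by (F1), rebuild the pairs by Lemma~\ref{lem:pair}, and use the labeled GMT-P graph with its normalization nodes. If the final scale vector has distinct entries and the unfolded analogues of the norms above are distinct, sorting replaces (F1). Parts (i)--(iv) follow as before.\hfill$\square$

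\subsection{Proof of Theorem~\ref{thm:poly} and Corollary~\ref{cor:llama}}\label{app:poly}
Both graphs have polynomially many features, each computed by linear algebra.

\emph{(a)} By \cite[Lemmas 1 and 2]{gmt}, the automorphisms of GMT-GL without its weights are the elements of $S_d\times\mathcal S$. They act on the non-attention weights as in $\G$. They move a matrix $\m M$ on the attention edges of a head to $\m P^\top\m M\m P$ at the image head, where $\m P$ is the residual permutation. All three matrices of a triple transform in this way when the permutation acts on $w$. So the graphs are isomorphic exactly when some permutation of $w$ has the same non-attention weights and the same triples as $w'$. By Lemma~\ref{lem:pair}, this means $w'\in\G\cdot w$.

\emph{(b)} An element of $\hat\G$ permutes the atoms and the anchors, multiplies the anchors by $\m R^\top$, and conjugates the descriptors by $\m R$. This preserves all edge features.

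Conversely, an isomorphism acts on the atoms by some $g\in\mathcal S$ and on the anchors by a bijection $\pi$. The parameter-free edges force $(a,i)\mapsto(g(a),\pi(i))$. The anchors have equal Gram matrices, so $x'_{\pi(i)}=\m R^\top x_i$ for some $\m R\in\mathrm O(d)$. The remaining edges give
\[
x_i^\top\m R\,\m T'_{g(a),j}\m R^\top x_{i'}=x_i^\top\m T_{a,j}x_{i'}\qquad\text{for all }i,i'.
\]
Since the $x_i$ span, $\m T'=\m R^\top(g\m T)\m R$. Lemma~\ref{lem:desc} gives $w\sim w'$.

\emph{The corollary.} Add a coordinate $\m e$ and the constant atom, and encode a vector $a$ as $a\m e^\top$. In the notation of \cite{konda}, describe a token by its embedding and unembedding vectors, a head by its score matrices $M^{(\delta)}$ for all relative positions in the context and its value map, and a neuron by its gate $g_j$ and the matrix $c_j\ell_j^\top$. Build $\Gamma_{\rm A}$ with $\m e$ and the embedding vectors as anchors. These span, so by the argument for (b), isomorphism is the same as equivalence of the descriptor families. Equivalent families give the same function up to relabeling, because the forward pass uses only these descriptors and commutes with orthogonal maps. Conversely, if the functions agree after relabeling, \cite[Theorem 4.1]{konda} relates the decoders by a gauge transformation. Such a transformation only permutes and conjugates the descriptors.\hfill$\square$

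\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{(a)} Let $w_t$ have all scales equal to $1$, one query matrix equal to $t\m A$ with $\m C^\top\m A\ne0$, and all other weights zero. The points with $t>0$ lie in one $\G$-orbit, and $w_0\not\sim w_1$. The feature arrays of graphs isomorphic to that of $w_1$ form a finite set. By continuity, the array of $w_0$ belongs to it, which contradicts exactness.

\emph{(b)} Given a simple graph with $V$ vertices, $n\ge1$ edges and unsigned incidence matrix $\m B$, take $d=2n$, $\m E=[\m B,-\m B]$ and $L=H=d_k=d_v=d_{\rm ff}=1$. Set all other weights to zero. Isomorphic graphs give weights in one $\G$-orbit. The rows of $\m E$ sum to zero, so the folded embedding has Gram matrix $2\m B\m B^\top$, whose off-diagonal part is twice the adjacency matrix. Hence $w\sim w'$ implies that the graphs are isomorphic. Running the construction and then color refinement would decide isomorphism in polynomial time.

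\emph{(c)} Suppose that there are fewer than $H\binom d2$ nodes and edges. Our hypotheses give $H\binom d2\le\binom d3$. All heads and neurons named below belong to the first block.

\textbf{Supports.} For $n\ge160$, a subgroup of $S_n$ of index less than $\binom n3$ contains the alternating group on the complement of a set of at most two points \cite[Theorem 5.2B]{dixon}. There is a unique smallest such set, because alternating groups on two of these complements generate the alternating group on their union. Fix a node or edge $z$, and let $\Delta_1,\Delta_2$ be these sets for its stabilizers in $S_d$ and $S_{d_{\rm ff}}$. They depend equivariantly on $z$ and are constant on the orbit $S_Hz$. So the orbit of $z$ has size at least
\[
\binom d{|\Delta_1|}\binom{d_{\rm ff}}{|\Delta_2|}\,|S_Hz|.
\]
It follows that $|\Delta_1|+|\Delta_2|\le2$. If equality holds, then $|S_Hz|<H$, and since $H\ge5$ the group $A_H$ fixes $z$.

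\textbf{The weights.} Let $X$ be the prism graph on $n=2\lfloor d/16\rfloor$ vertices, which is cubic and $3$-connected. Fix an edge $f_0=cc'$. Let $f_1,f_2$ be the other edges at $c$, and $f_3,f_4$ those at $c'$. Give each edge $f\ne f_0$ two residual coordinates $f^+,f^-$, and put $u_f=\m e_{f^+}-\m e_{f^-}$, where $\m e_i$ denotes a standard basis vector. Reserve one more coordinate $\star$ and $d_k$ padding coordinates. At least four coordinates remain unused. For signs $t=(t_v)$ indexed by the vertices of $X$, define $w_t$ as follows.
\begin{itemize}
\item A vertex $v\ne c,c'$ has eight neurons $(v,\eta)$, one for each choice of signs $\eta_f$ on its three edges. The input vector of this neuron is $\sum_{f\ni v}\m e_{f^{\eta_f}}$, and its output vector is $t_v\bigl(\prod_{f\ni v}\eta_f\bigr)\m e_\star$.
\item Heads $1$ and $2$ have $\m W^q=[\pm t_cu_{f_1},\pm t_{c'}u_{f_3},\m Z]$ and $\m W^k=[u_{f_2},u_{f_4},\m Z]$. The signs are $+$ for head $1$ and $-$ for head $2$, and $\m Z$ consists of $d_k-2$ padding basis vectors.
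\item In every other attention pair of the model, both matrices consist of the $d_k$ padding basis vectors.
\item The final scale vector takes distinct nonzero values on the used coordinates, except that $f^+$ and $f^-$ share a value. All remaining weights are zero.
\end{itemize}
Every head has full rank, and $w_t$ is affine in $t$.

\textbf{The product of the signs is invariant.} Suppose that $w_{t'}\in\G\cdot w_t$. The final scales force the residual permutation to preserve each set $\{f^+,f^-\}$ and to fix the other used coordinates. Put $s_f=-1$ if it swaps $f^+$ and $f^-$, and $s_f=1$ otherwise. Only heads $1$ and $2$ involve these coordinates, so they are fixed or swapped, and we define $s_{f_0}$ accordingly. Comparing the neurons and the query--key products gives $t'_v=t_v\prod_{f\ni v}s_f$ at every vertex. Hence $\prod_vt'_v=\prod_vt_v$.

\textbf{The features do not detect it.} For $f\ne f_0$, swap $f^+$ with $f^-$ and permute the neurons at the ends of $f$ by negating $\eta_f$. Up to \eqref{eq:gl}, this turns $w_t$ into the weights with $t$ negated at both ends of $f$. The neuron permutation is even. We make the coordinate permutation even by also swapping two unused coordinates outside $\Delta_1$. For $f_0$, the even head permutation $(1\,2)(3\,4)$ has the corresponding effect. Call these permutations \emph{flips}.

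Delete from $X$ each edge with a coordinate in $\Delta_1$ and each vertex with a neuron in $\Delta_2$. If $|\Delta_1|+|\Delta_2|\le1$, delete $f_0$ as well. We have deleted at most two vertices or edges, so the remaining graph $X'$ is connected. It contains $c$ and has at least $n-2>d/10$ vertices. The flip of each edge of $X'$ fixes $z$.

Write an entry of $\psi_z(w_t)$ as a multilinear polynomial in $t$. Its degree is at most $d/10$, and it is unchanged when $t$ is negated at both ends of an edge of $X'$. Each monomial therefore contains all vertices of $X'$ or none, and the degree bound leaves only the second option. So $\psi_z(w_t)$ does not depend on $t_c$. This holds for every $z$. Negating $t_c$ alone thus changes the $\G$-orbit and leaves the graph unchanged, which contradicts exactness.\hfill$\square$

\end{document}
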